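# A Short Convergence Proof for Hessian Aided Policy Gradient

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shen et al. (2019) showed that their Hessian Aided Policy Gradient (HAPG) method reaches an $\epsilon$-stationary policy from $\mathcal O(1/\epsilon^3)$ trajectories. This note gives a short, self-contained proof of their theorem, with the same algorithm, assumptions, parameters and constants. The proof treats the gradient estimate as a sum with one term per trajectory. All terms obey the same bound, so the estimation error is controlled by counting them. The argument also repairs a factor lost in the original analysis and reduces the explicit dependence on the horizon from $H$ to $\sqrt H$.

## 1. Introduction

In model-free reinforcement learning, an agent improves its policy for a Markov Decision Process (MDP) using only simulated trajectories. Plain policy gradient (Williams, 1992; Baxter and Bartlett, 2001) uses $\mathcal O(1/\epsilon^4)$ trajectories to find an $\epsilon$-approximate first-order stationary point ($\epsilon$-FOSP), by which we mean a random parameter whose gradient has expected norm at most $\epsilon$.

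For a fixed data distribution, recursive variance reduction lowers this cost to $\mathcal O(1/\epsilon^3)$ (Nguyen et al., 2017; Fang et al., 2018). In an MDP the distribution moves with the policy. HAPG handles this by sampling at a random point between consecutive iterates and correcting the gradient estimate with a Hessian-vector product.

The original analysis has several layers. It derives the policy Hessian, bounds the spectral norm of a random estimate of that matrix, and solves a recursion for the error of the mini-batch updates. It then inserts the result into an ascent inequality containing both the error and its square. Later work shortened this last step (see Section 5).

**Contributions.** We prove Theorem 4.1 of Shen et al. (2019) from one lemma about a single trajectory, and we import no result from the reinforcement learning or optimization literature. Two observations shorten the argument.

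- With epoch length $n$, the gradient estimate is a sum of fewer than $2n^2$ terms. Each has root mean square at most $G_H\epsilon/n$, whether it comes from a checkpoint or from a correction. This count replaces the checkpoint variance bound, the mini-batch variance bound and the recursion that joins them.
- Only derivatives along the current step are needed. One differentiation rule gives the means of both estimators. The inequality behind the count also bounds the correction, with the constant that the theorem states.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $\partial_{\mathbf v}$ for the derivative in $\theta$ along $\mathbf v$. For a random vector $X$, put $\|X\|_{L^2}:=(\mathbb E\|X\|^2)^{1/2}$, so that $\|\mathbb EX\|\le\mathbb E\|X\|\le\|X\|_{L^2}$.

## 2. Preliminaries

Fix a horizon $H\ge1$ and a discount factor $\gamma\in(0,1)$. A policy $\pi_\theta$, with $\theta\in\mathbb R^d$, generates a trajectory $\tau=(s_1,a_1,\dots,s_H,a_H)$ with density

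$$p(\tau;\theta)=q(\tau)\prod_{h=1}^H\pi_\theta(a_h|s_h). \tag{1}$$

The factor $q$ collects the initial distribution and the transitions, and is free of $\theta$. Write $\mathbb E_\theta$ for expectation under (1) and $r_h:=r(s_h,a_h)$ for the rewards. The objective and its optimal value are

$$J(\theta):=\mathbb E_\theta\Big[\sum_{h=1}^H\gamma^hr_h\Big],\qquad J^*:=\sup_\theta J(\theta). \tag{2}$$

The cumulative score and the one-trajectory gradient estimator are

$$S_h:=\sum_{i=1}^h\nabla\log\pi_\theta(a_i|s_i),\qquad \mathbf g(\theta;\tau):=\sum_{h=1}^H\gamma^hr_hS_h. \tag{3}$$

Exchanging the two sums in $\mathbf g$ gives the reward-to-go form used by Shen et al.

### 2.1. Sums of Adapted Random Vectors

Let $X_1,\dots,X_N$ be random vectors adapted to a filtration $(\mathcal F_j)$, with $\|X_j\|_{L^2}\le b$ for all $j$. Then

$$\Big\|\sum_{j=1}^NX_j-\sum_{j=1}^N\mathbb E[X_j|\mathcal F_{j-1}]\Big\|_{L^2}\le b\sqrt N. \tag{4}$$

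Indeed, the centered terms are pairwise orthogonal in $L^2$, and centering does not increase the $L^2$ norm.

## 3. Methodology

For a scalar or vector function $f(\theta;\tau)$, define

$$D_{\mathbf v}f:=\partial_{\mathbf v}f+\langle S_H,\mathbf v\rangle f. \tag{5}$$

Since $S_H=\nabla\log p$, the product rule reads $\partial_{\mathbf v}(pf)=p\,D_{\mathbf v}f$.

A *correction* for the step from $\theta$ to $\theta+\mathbf v$ is the random vector

$$Y(\theta,\mathbf v):=(D_{\mathbf v}\mathbf g)(\theta+\alpha\mathbf v;\tau),\qquad \alpha\sim\mathrm{Unif}[0,1],\quad \tau\sim p(\cdot\,;\theta+\alpha\mathbf v). \tag{6}$$

This is exactly the Hessian-vector product that is averaged in equations (14)–(16) of Shen et al. Their parameter choice makes the epoch length and the inner batch size equal to a common value $n$, and the checkpoint batch size equal to $n^2$. The method is then as follows.

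> **Algorithm 1** HAPG (Shen et al., 2019)
>
> For $t=0,\dots,T-1$, using fresh independent samples:
>
> 1. If $n$ divides $t$ (a *checkpoint*), let $\mathbf g^t$ be the average of $n^2$ samples of $\mathbf g(\theta^t;\tau)$ with $\tau\sim p(\cdot\,;\theta^t)$.
> 2. Otherwise, let $\mathbf g^t$ be $\mathbf g^{t-1}$ plus the average of $n$ samples of $Y(\theta^{t-1},\theta^t-\theta^{t-1})$.
> 3. Set $\theta^{t+1}=\theta^t+\epsilon\mathbf u^t$, where $\mathbf u^t=\mathbf g^t/\|\mathbf g^t\|$.
>
> Output $\theta^{\bar t}$, with $\bar t$ drawn independently and uniformly from $\{0,\dots,T-1\}$.

If $\mathbf g^t=0$, any fixed vector of norm at most one may serve as $\mathbf u^t$.

## 4. Convergence Analysis

The assumptions and constants are those of the original theorem.

**Assumption 4.1** (bounded reward)**.** *Every state-action pair satisfies $|r(s,a)|\le R$.*

**Assumption 4.2** (regular policy)**.** *The bounds $\|\nabla\log\pi_\theta(a|s)\|\le G$ and $\|\nabla^2\log\pi_\theta(a|s)\|\le L$ hold for all $\theta$, $s$ and $a$.*

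Set

$$G_g:=\frac{RG}{(1-\gamma)^2},\qquad G_H:=\frac{R\sqrt{H^2G^4+L^2}}{(1-\gamma)^2},\qquad \Delta:=J^*-J(\theta^0). \tag{7}$$

The MDP enters the analysis only through the next lemma.

**Lemma 4.1** (one trajectory)**.** *Under Assumptions 4.1 and 4.2, for all $\theta$ and $\mathbf v$,*

$$\mathbb E_\theta[\mathbf g]=\nabla J(\theta),\qquad \|\mathbf g\|\le G_g, \tag{8}$$

$$\mathbb E\,Y(\theta,\mathbf v)=\nabla J(\theta+\mathbf v)-\nabla J(\theta),\qquad \|Y(\theta,\mathbf v)\|_{L^2}\le G_H\|\mathbf v\|. \tag{9}$$

*In particular, $\nabla J$ is $G_H$-Lipschitz.*

*Proof.* **Means.** If $f$ and its $\theta$-derivative are bounded, integrating $\partial_{\mathbf v}(pf)=p\,D_{\mathbf v}f$ over $\tau$ gives

$$\partial_{\mathbf v}\,\mathbb E_\theta[f]=\mathbb E_\theta[D_{\mathbf v}f]. \tag{10}$$

Differentiation under the integral is valid because $p(\tau;\theta')\le e^{HG}p(\tau;\theta)$ whenever $\|\theta'-\theta\|\le1$. We apply this rule three times.

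- Take $f=1$, with the density $\pi_\theta(\cdot|s)$ in place of $p$. Each action's score then has conditional mean zero, so $(S_h)$ is a martingale with respect to the history of the trajectory.
- Take $f=\sum_h\gamma^hr_h$. Then $\nabla J=\sum_h\gamma^h\mathbb E_\theta[r_hS_H]=\sum_h\gamma^h\mathbb E_\theta[r_hS_h]=\mathbb E_\theta[\mathbf g]$.
- Take $f=\mathbf g$. Then $\frac{d}{d\alpha}\nabla J(\theta+\alpha\mathbf v)=\mathbb E[Y|\alpha]$. Integrating this bounded derivative over $[0,1]$ gives the mean in (9).

**Sizes.** Let $c:=\sum_{h=1}^Hh\gamma^h$. Since $h/H\le1$,

$$(1+1/H)\,c\le\sum_{h\ge0}(h+1)\gamma^h=(1-\gamma)^{-2}.$$

From (3), $\|\mathbf g\|\le cRG\le G_g$ and $\|\partial_{\mathbf v}\mathbf g\|\le cRL\|\mathbf v\|$. From (4), $\|S_H\|_{L^2}\le G\sqrt H$. Hence, at every parameter value,

$$\|D_{\mathbf v}\mathbf g\|_{L^2}\le cR\big(\sqrt H\,G^2+L\big)\|\mathbf v\|\le cR\sqrt{1+1/H}\,\sqrt{H^2G^4+L^2}\;\|\mathbf v\|\le G_H\|\mathbf v\|, \tag{11}$$

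where the middle step is Cauchy–Schwarz. Squaring and averaging over $\alpha$ completes (9). ∎

**Theorem 4.1** (Shen et al., 2019)**.** *Let Assumptions 4.1 and 4.2 hold and let $\epsilon>0$. Run Algorithm 1 with positive integers $n\ge G_g/(G_H\epsilon)$ and $T\ge2\Delta/(G_H\epsilon^2)$. Then*

$$\mathbb E\|\nabla J(\theta^{\bar t})\|\le4G_H\epsilon. \tag{12}$$

The original statement is the case of equality in both conditions. It prints the gap $\Delta$ with the opposite sign, and we follow the sign used in its proof.

*Proof.* **Counting trajectories.** Fix $t$ and let $k\le t$ be the latest checkpoint. The estimate $\mathbf g^t$ is a sum with one term for each trajectory drawn in iterations $k,\dots,t$. There are $n^2+(t-k)n<2n^2$ terms. Each has the form $\mathbf g/n^2$ or $Y/n$, and in both cases Lemma 4.1 bounds its $L^2$ norm by $G_H\epsilon/n$.

List the terms in the order drawn, and condition each on all earlier samples. Every iterate $\theta^i$ is determined before iteration $i$ begins, so the conditional means add up to

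$$\nabla J(\theta^k)+\sum_{i=k+1}^t\big(\nabla J(\theta^i)-\nabla J(\theta^{i-1})\big)=\nabla J(\theta^t).$$

Thus (4) gives

$$\mathbb E\|\mathbf g^t-\nabla J(\theta^t)\|\le\sqrt{2n^2}\cdot\frac{G_H\epsilon}{n}=\sqrt2\,G_H\epsilon. \tag{13}$$

**Summing the gains.** The function $\mathbf x\mapsto\|\mathbf x\|-\langle\mathbf x,\mathbf u^t\rangle$ is 2-Lipschitz and vanishes at $\mathbf g^t$. Its value at $\nabla J(\theta^t)$ is therefore at most $2\|\mathbf g^t-\nabla J(\theta^t)\|$. Since $\nabla J$ is $G_H$-Lipschitz,

$$\begin{aligned}\frac{J(\theta^{t+1})-J(\theta^t)}{\epsilon}&=\int_0^1\langle\nabla J(\theta^t+\alpha\epsilon\mathbf u^t),\mathbf u^t\rangle\,d\alpha\\&\ge\|\nabla J(\theta^t)\|-2\|\mathbf g^t-\nabla J(\theta^t)\|-\frac{G_H\epsilon}{2}.\end{aligned}$$

Take expectations, insert (13) and average over $t$. For every $T\ge1$,

$$\mathbb E\|\nabla J(\theta^{\bar t})\|\le\frac{\Delta}{T\epsilon}+\Big(2\sqrt2+\frac12\Big)G_H\epsilon. \tag{14}$$

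The condition on $T$ makes the first term at most $G_H\epsilon/2$, and $2\sqrt2+1<4$. ∎

It remains to count the total number of trajectories. Shen et al. amortize each checkpoint over a full epoch and disregard rounding. Part (a) below is their bound under these conventions, and part (b) needs neither.

**Corollary 4.1.** *Let Assumptions 4.1 and 4.2 hold and let $\bar\epsilon>0$.*

*(a) With amortized checkpoints and no rounding, Algorithm 1 returns an $\bar\epsilon$-FOSP from at most $256\,G_gG_H\Delta/\bar\epsilon^3$ trajectories.*

*(b) If $\bar\epsilon\le G_g$, there are integer parameters for which it returns an $\bar\epsilon$-FOSP from at most*

$$\frac{180\,G_gG_H\Delta}{\bar\epsilon^3}+\frac{36\,G_g^2}{\bar\epsilon^2}$$

*trajectories in total. This is below the bound in (a) whenever $\bar\epsilon\le2G_H\Delta/G_g$.*

If $\bar\epsilon>G_g$, every point is an $\bar\epsilon$-FOSP by (8).

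*Proof.* Put $A=G_g/\bar\epsilon$ and $B=G_H\Delta/\bar\epsilon^2$.

(a) Apply Theorem 4.1 with $\epsilon=\bar\epsilon/(4G_H)$, $n=4A$ and $T=32B$. An epoch of $n$ iterations costs less than $2n^2$, so the amortized total is at most $2nT=256AB$.

(b) Take $\epsilon=\bar\epsilon/(5G_H)$, $n=\lceil5A\rceil\le6A$ and $T=\lfloor15B\rfloor+1$. Since $2\sqrt2+\frac12<\frac{10}3$, the right side of (14) is at most $\bar\epsilon/3+2\bar\epsilon/3$. There are at most $1+(T-1)/n$ checkpoints and at most $T-1$ other iterations. The total cost is therefore at most $n^2+2n(T-1)\le36A^2+180AB$, which is at most $252AB$ when $A\le2B$. ∎

**Remark 4.1.** *Stopping at the first inequality in (11) proves (9) with $R(\sqrt H\,G^2+L)/(1-\gamma)^2$ in place of $G_H$. The theorem and corollary therefore also hold with this constant substituted throughout.*

## 5. Related Work

### 5.1. Hessian-Based Variance Reduction

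The algorithm, the random interpolation in (6) and the theorem are due to Shen et al. (2019). Hassani et al. (2019) and Zhang et al. (2020) use the same kind of correction in conditional gradient methods. Arjevani et al. (2020) and Tran and Cutkosky (2021) obtain the $\mathcal O(1/\epsilon^3)$ rate from Hessian-vector products in general stochastic optimization, assuming a Lipschitz Hessian.

In reinforcement learning, Salehkaleybar et al. (2022) replace checkpoints by momentum. Their analysis quotes the moment bounds of Shen et al. and solves an error recursion with time-varying weights. Fatkhullin et al. (2023) study global convergence of that scheme. Paczolay et al. (2026) reach the $\mathcal O(1/\epsilon^3)$ rate with defensive importance sampling in place of second derivatives. All of these results concern other algorithms.

### 5.2. Short Analyses of Recursive Estimators

The individual tools used here are known, as is the general plan of bounding the error and then telescoping.

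- Rule (10) is the likelihood-ratio method (Williams, 1992), and (3) is the GPOMDP form of the estimator (Baxter and Bartlett, 2001).
- Orthogonality of scores is used by Yuan et al. (2022) to sharpen bounds for plain policy gradient.
- The martingale structure of the recursive error is the basis of SPIDER (Fang et al., 2018). Lodhi (2026) gives a compact exposition, which also deduces smoothness from a mean-square bound on gradient differences.
- The normalized-step inequality follows Cutkosky and Mehta (2020, Lemma 2). The version with constant 2 appears in Jin et al. (2021, Lemmas C.5 and C.6).

The shortest earlier route that we know combines the Hessian derivation and moment lemma of Shen et al., the SPIDER recursion, and the normalized-step inequality. The present proof keeps the last ingredient and replaces the others as follows.

| Task | Earlier route | This note |
|---|---|---|
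| Mean of the correction | Matrix formula for $\nabla^2J$, then a Taylor integral | Rule (10) along the step |
| Size of the correction | Spectral norm of a random matrix | The vector bound (11) |
| Estimation error | Checkpoint variance, mini-batch variance, one-step recursion, unrolling | One count of terms, (13) |

The earlier route also falls short of the stated constant. The proof of Lemma 4.1 in Shen et al. applies $\|\mathbf A+\mathbf B\|^2\le2\|\mathbf A\|^2+2\|\mathbf B\|^2$ and then omits the factor 2, so it establishes $\sqrt2\,G_H$ rather than $G_H$. Carrying this factor through the same steps gives $\frac12+\frac{\sqrt2}2+2\sqrt3\approx4.67$ in place of the 4 in (12). Inequality (11) avoids this loss and yields $1+2\sqrt2\approx3.83$.

## Conclusion and Future Work

The HAPG guarantee follows from one differentiation rule, one inequality for adapted sums and a telescoping sum. The proof also explains the original parameters, which give every trajectory the same bound on its contribution to the estimate. We have not determined whether the remaining factor $\sqrt H$ in Remark 4.1 is necessary for this algorithm.
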